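# Differential Clustering Without Learning Either Model: A Polynomial-Time Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential clustering asks which sample types one generative model produces more often than another. We show that the cost of this task depends only on the part in which the models differ. Let both models be Gaussian location mixtures in $\mathbb R^d$ with *arbitrary* mixing measures, so that in general neither can be learned from polynomially many samples. If the mixing measures differ only on $s$ unknown balls of radius $r$, we learn the difference of the two densities to $L^1$ error $\epsilon$ in time $\mathrm{poly}(d,s,1/\epsilon)\,e^{O(r^2)}$. The result needs no separation, minimum frequency, bound on the means or linear independence, and it places no limit on the number of shared modes. It yields a nearly optimal discriminator, the total variation distance, and a sampler for the over-represented part. The exponential dependence on $r^2$ is necessary. We also give instances that the algorithm solves in polynomial time, although the kernel covariance difference used by spectral methods is $e^{-\Omega(\sqrt d)}$ at every bandwidth.

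## 1. Introduction

A score such as FID [1] summarizes how far apart two generative models are, but it does not say where they disagree. Zhang, Li and Farnia [2] and Zhang, Jalali, Li and Farnia [3] formulated the second question as *differential clustering*: find the sample types that a test model generates more frequently than a reference model. Their methods, KEN and FINC, subtract the kernel covariance matrices of the two models and read the answer from the leading eigenvectors.

The appeal of subtraction is that shared modes cancel. Two models may have an enormous number of modes and disagree on only a few, and one would like to pay only for those few. The available theory does not give this. The link between eigenvalues and modes in [2] requires each mode to be much narrower than the bandwidth, and distinct modes to be much farther apart. For modes of unit covariance, this means a separation well above $\sqrt d$. The guarantee in [3] concerns the approximation of the same spectrum by random features. Algorithms for learning Gaussian mixtures tolerate far less separation, but their cost grows with the total number of modes.

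In this work, we prove that the difference of two Gaussian location mixtures can be learned in time polynomial in the number of modes *on which they disagree*. The shared part may have infinitely many modes, and it may overlap the differing ones in any way.

Three obstacles have to be overcome.

First, the difference alone can be uninformative at low order. With $s$ differing modes, its first $s-2$ moments may all vanish. We therefore build features from the *sum* of the two models, where nothing cancels.

Second, the sum contains the shared part, whose moment tensors can have superpolynomial rank. We remove the excess with a polynomial filter. The filter acts on one of two independent views of each sample, so the other view still follows an exact Gaussian mixture.

Third, rare differing modes cannot be located, and a linear fit amplifies their mass by a factor that grows with the number of features. We give a reweighted least-squares fit whose sensitivity to this mass does not depend on the number of features.

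The main contributions are:

- A polynomial-time algorithm that learns a localized difference over an arbitrary shared mixture, without separation (Theorem 1).
- A guarantee for individual over-represented modes that makes no global assumption on either mixing measure (Theorem 2).
- Lower bounds showing that the radius dependence is necessary and that kernel covariance spectra can miss such differences (Propositions 1 and 2).

## 2. Related Work

**Differential clustering and contrastive learning.** The task and the threshold parameter $\rho$ come from [2, 3]. The quantity $\int(p-\rho q)_+$ also determines precision-recall curves [4]. Zou et al. [5] subtract low-order moment tensors of foreground and background data under linear independence conditions. Lee et al. [6] use several samples with different mixing weights, assuming structure such as disjoint supports. Sugiyama et al. [7] fit a density difference by least squares in a given basis. To our knowledge, no earlier result learns a sparse difference in polynomial time over an unrestricted shared mixture without a non-degeneracy assumption.

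**Learning a single Gaussian mixture.** Recovering the means of $k$ components from polynomially many samples requires separation of order $\sqrt{\log k}$ [8]. Li and Liu [9] nearly attained this in polynomial time. They introduced the recursive compression of moment tensors, combined with differences of sample pairs, and we use both ideas. Diakonikolas and Kane [10] generalized the compression and obtained polynomial-time density estimation for means in a ball of radius $O(\sqrt{\log k})$. Do and Dao [11] removed the radius restriction. Gatmiry, Kelner and Lee [12] handle mixing measures supported on $k$ balls in quasi-polynomial time.

These results concern one mixture of bounded complexity. The case $\rho=r=0$ of Theorem 1 is the density estimation problem solved in [11]. The new feature here is the shared part, which cannot be learned at all.

**Filtering and reweighting.** Diakonikolas et al. [13] estimate a Gaussian mean when a minority of the samples have arbitrary shifted means. They reweight a second-moment matrix to reduce the dimension by a square root. Our filter carries this idea to tensors of logarithmic order. Splitting a Gaussian observation into independent views is data fission [14]. Our lower-tail bound for polynomial norms is close in spirit to local hyperconcentration [15]. The reweighting step uses the optimality condition for mixture likelihoods [16] within a positive semidefinite density model [17]. Such models are applied to Gaussian mixtures in [18].

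## 3. Preliminaries

### 3.1. Sample-based Comparison of Mixture Models

Let $\gamma$ be the density of $\mathcal N(0,I_d)$ and write $\gamma_z=\gamma(\cdot-z)$. The test and reference models $P,Q$ have densities
$$p=\mu*\gamma,\qquad q=\nu*\gamma,$$
where $\mu,\nu$ are arbitrary probability measures on $\mathbb R^d$. A sample is $\theta+Z$, with a hidden center $\theta$ and standard Gaussian noise $Z$. Any known noise covariance reduces to this case by whitening. The class includes every mixture of Gaussians whose covariances are at least $I_d$.

For $\rho\ge0$, define
$$\Gamma=\frac{\mu-\rho\nu}{1+\rho},\qquad \pi=\frac{\mu+\rho\nu}{1+\rho},\qquad f=\Gamma*\gamma,\qquad m=\pi*\gamma .$$
Then $|\Gamma|\le\pi$ and $(1+\rho)f=p-\rho q$. A sample from the pooled density $m$, labeled $+1$ or $-1$ according to its source, lets us estimate integrals against both $m$ and $f$.

We call $\Gamma$ **$(s,r,\eta)$-localized** if at most $\eta$ of the mass of $|\Gamma|$ lies outside some union of $s$ closed balls of radius $r$. For example, if $\rho=1$ and the models differ only in the frequencies of $s$ modes, then $\Gamma$ is $(s,0,0)$-localized. We write $\mathbb B(c,r)$ for a closed ball.

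Running times count samples and real arithmetic operations. Exponentials, square roots, Gaussian sampling and symmetric eigendecomposition are available at polynomial cost.

### 3.2. Kernel Covariance Difference

For a kernel with unit-norm feature map $\phi$, the operator studied in [2, 3] is
$$\Lambda_{P|\rho Q}=\int\phi(x)\phi(x)^\top\,(p-\rho q)(x)\,dx .$$
Those works use the Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$.

### 3.3. Complex Views of a Sample

Fix an integer $t\ge\max\{2,\log d\}$ and put $R=\sqrt{8t}$. A **view** of $u\in\mathbb R^d$ is $u+\xi$, where $\xi$ is a circular complex Gaussian vector with $\mathbb E\,\xi\xi^*=\varsigma I$, for a fixed $\varsigma\le1/t$. Since $\xi$ and $e^{i\alpha}\xi$ have the same law, every polynomial $g$ satisfies
$$\mathbb E\,g(u+\xi)=g(u).\tag{1}$$

Given $X=\theta+Z$ and a center $z$, draw independent standard Gaussians $Z',Z_+,Z_-$ and form
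$$\zeta_\pm=\bigl(X-z\pm Z'+i\sqrt2\,Z_\pm\bigr)/R .$$
Conditionally on $\theta$, these are independent views of $(\theta-z)/R$ with $\varsigma=1/(2t)$. Differences of views from two independent samples are views of $(\theta-\theta')/R$ with $\varsigma=1/t$.

## 4. A Polynomial-Time Algorithm for Learning the Difference

The basic subroutine builds polynomial maps $\psi_0=1,\psi_1,\dots,\psi_t$ together with a test. At step $j$ it forms $\Psi_j(y)=\psi_{j-1}(y)\otimes y$. It rejects a sample if a certain norm of $\Psi_j$ is large at the first view. It then estimates the second-moment matrix of $\Psi_j$ from the second views of the remaining samples, and keeps the top $K$ eigendirections as $\psi_j$.

The test keeps the trace of this matrix below $e^{O(t)}\sqrt{Kd}$, whatever the mixing measure is. Because this bound is sublinear in $K$, the discarded eigenvalues are tiny for some $K=e^{O(t)}$. We call this subroutine the *filter*. Algorithm 1 applies it at two scales, and Appendix A specifies each step.

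---

**Algorithm 1: Filtered Moment Differencing**

**Input:** samples from $P$ and $Q$, and parameters $s,r,\rho,\epsilon$.

1. Run the filter on differences of pooled samples, with $t_1=\Theta(r^2+\log(ds/\epsilon))$.
2. Draw anchor samples. For each anchor, average the samples that pass the test when paired with it. Call the averages $z_1,\dots,z_\ell$.
3. Run the filter around each $z_l$, with $t_2=\Theta(t_1)$. Convert the resulting polynomials to Hermite features, multiply them by $\gamma_{z_l}$, and collect them in a vector function $F$.
4. Starting from $\lambda_0=\frac1\ell\sum_l\gamma_{z_l}$, compute the weight function $\lambda$ of Lemma 5.
5. Solve the weighted least-squares system (7) for $\hat c$.

**Output:** $\hat f=\langle\hat c,F\rangle$.

---

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $\mu,\nu$, all $\rho,r\ge0$, $s\ge1$ and $\epsilon\in(0,1/2]$. If $\Gamma$ is $(s,r,c\epsilon^4)$-localized, then Algorithm 1 runs in time*
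$$\mathcal T=\mathrm{poly}(d,s,1/\epsilon)\,e^{O(r^2)}$$
*and, with probability at least $0.9$, returns $\hat f$ satisfying*
$$\int\Bigl|\hat f-\frac{p-\rho q}{1+\rho}\Bigr|\le\epsilon .$$
*The function $\hat f$ can be evaluated in time $\mathcal T$. Moreover, $|\hat f|\le\mathcal T\lambda_0$ for an explicit Gaussian mixture $\lambda_0$.*

The running time is polynomial whenever $r=O(\sqrt{\log(ds/\epsilon)})$. Inside the balls, the difference may be any signed measure, discrete or continuous. The complexity of the shared part does not appear in the bound.

The proof uses only $|\Gamma|\le\pi$ and labeled samples. It therefore also applies to any contrast $\sum_jc_jP_j$ among several models, with $\pi$ proportional to $\sum_j|c_j|\mu_j$.

## 5. Consequences and Limits

### 5.1. The Over-Represented Part

Work on the success event of Theorem 1. The set $A=\{\hat f>0\}$ satisfies
$$P(A)-\rho Q(A)\ \ge\ \sup_{A'}\bigl[P(A')-\rho Q(A')\bigr]-(1+\rho)\epsilon ,$$
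because $|f|\le|f-\hat f|$ wherever the signs of $f$ and $\hat f$ disagree. The supremum ranges over all measurable sets. It equals $\int(p-\rho q)_+$, which for $\rho=1$ is the total variation distance.

Sampling from $\lambda_0$ estimates this quantity to within $2(1+\rho)\epsilon$. If $\int f_+\ge2\epsilon$, rejection sampling produces samples from a distribution within total variation $O(\epsilon/\int f_+)$ of the normalized over-represented part.

Finally, $(1+\rho)\int\phi\phi^\top\hat f$ approximates $\Lambda_{P|\rho Q}$ to within $(1+\rho)\epsilon$ in trace norm, for all normalized kernels at once.

### 5.2. Identification of Individual Modes

Steps 1 to 3 give a guarantee even when $\Gamma$ is not localized. Let $\Gamma_-$ denote its negative part.

**Theorem 2.** *Let $\mu,\nu$ be arbitrary, $k\ge1$, $\epsilon\in(0,1/2]$ and $r=\sqrt{\log(100dk/\epsilon)}$. In time $\mathrm{poly}(d,k,1/\epsilon)$ one can construct efficiently evaluable randomized tests $h_1,\dots,h_\ell$ for which the following holds with probability at least $0.9$. Write $w_l(\theta)=\mathbb P[h_l(\theta+Z)=1]$.*

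*For every ball $\mathbb B=\mathbb B(c,r)$ with $\pi(\mathbb B)\ge\epsilon$, there is an $l$ such that $w_l\ge1-\epsilon$ on $\mathbb B$ and*
$$\int_{\mathbb R^d\setminus\mathcal C}w_l\,d\pi\le\epsilon$$
*for every intersection $\mathcal C$ of at most $k$ halfspaces that contains $\mathbb B(c,Cr)$. Here $C$ is an absolute constant. In particular,*
$$\frac{\mathbb E_Ph_l-\rho\,\mathbb E_Qh_l}{1+\rho}\ \ge\ \Gamma(\mathbb B)-\Gamma_-(\mathcal C\setminus\mathbb B)-2\epsilon .$$

Thus a mode that is more than $\rho$ times as frequent under the test model is detected with essentially its full frequency gap, provided a few hyperplanes separate it, with a margin, from the under-represented modes. The algorithm is not told the hyperplanes.

**Corollary 1.** *Suppose $\Gamma=\sum_ia_i\delta_{\theta_i}$, where $|a_i|\ge\epsilon$ for some $\epsilon\le1/2$ and the $\theta_i$ are at mutual distance at least $C\sqrt{\log(d/\epsilon)}$. Then all $a_i$ and $\theta_i$ can be recovered to within $\epsilon^2$ in time $\mathrm{poly}(d,1/\epsilon)$, with probability at least $0.8$.*

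Only the differing modes need to be separated from one another. When $d$ and $1/\epsilon$ are polynomial in their number, the separation has the order of the lower bound in [8].

### 5.3. Lower Bounds

**Proposition 1.** *Let $50\le r^2\le\sqrt d/10$ and $\mu=\delta_0$. Any algorithm that estimates $\int(p-q)_+$ to within $1/3$ with probability $0.9$, for every $\nu$ supported on the sphere of radius $r$, needs $e^{\Omega(r^2)}$ samples.*

The factor $e^{O(r^2)}$ in Theorem 1 is therefore necessary. In this example the positive part of $\Gamma$ is a single atom, so localization of the positive part alone is insufficient. The proposition also shows that a general shared part cannot be learned from polynomially many samples.

**Proposition 2.** *For $\rho=1$ and every $d$, there are $\mu,\nu$ for which $\Gamma$ is $(\lfloor\sqrt d\rfloor+1,0,0)$-localized and $\mathrm{TV}(P,Q)\ge0.9$, but the Gaussian kernel satisfies*
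$$\sup_{\sigma>0}\|\Lambda_{P|Q}\|_{\mathrm{HS}}\le4e^{-\Omega(\sqrt d)} .$$

On these instances, all population eigenvalues targeted by KEN and FINC are this small, while Algorithm 1 runs in polynomial time.

## 6. Conclusion

Two Gaussian location mixtures can be compared in polynomial time whenever their difference is simple, even if neither mixture can be learned. The result is theoretical. The exponents in our analysis are very large, and we report no experiments. The noise must be Gaussian with known covariance. It remains open whether other noise distributions can be handled, and whether the tolerance $\epsilon^4$ can be improved to order $\epsilon$.

## A. Proofs

Throughout, $t\ge\max\{2,\log d\}$ is an integer, $R=\sqrt{8t}$, $C_0=e^{60}$ and $C_1=C_0+4$. Tensors carry the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the bilinear pairing. Every estimation step uses fresh samples. For a positive function $\lambda$, we write $\|g\|_\lambda^2=\int g^2/\lambda$.

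We use two standard facts. First, if $G$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb E\,e^{a(G-\mathbb EG)}\le e^{a^2L^2/2}$ for all real $a$ [19, Theorem 5.5]. Second, by Wick's formula, $\mathbb E(\xi\xi^*)^{\otimes a}$ is $\varsigma^a$ times the sum of the $a!$ operators that permute the tensor factors. Hence
$$\mathbb E(\xi\xi^*)^{\otimes a}\preceq a!\,\varsigma^aI .\tag{2}$$

### A.1. A Norm for the Filter

For $y\in\mathbb C^d$ and a nonzero real tensor $T$ of order $n$, define
$$\Omega(y)=I+yy^*,\qquad N_T(y)^2=T^\top\Omega(y)^{\otimes n}T .$$
We have $|\langle T,y^{\otimes n}\rangle|\le N_T(y)$. Also, $N_T(y)^2\le2^n\|T\|^2$ when $\|y\|\le1$.

**Lemma 1.** *If $n\le2t$ and $u+\xi$ is a view of $u\in\mathbb R^d$, then*
$$\mathbb E\,N_T(u+\xi)^2\le6^nN_T(u)^2,\qquad \mathbb E\,N_T(u+\xi)^{-2}\le e^{8t}N_T(u)^{-2}.$$

*Proof.* Tensor powers preserve the order on positive semidefinite matrices, and $\Omega(u+\xi)\preceq2(\Omega(u)+\xi\xi^*)$. Expand the tensor power and apply (2), noting that $a!\varsigma^a\le2^a$ for $a\le2t$. This gives
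$$\mathbb E\,\Omega(u+\xi)^{\otimes n}\preceq2^n(\Omega(u)+2I)^{\otimes n}\preceq6^n\Omega(u)^{\otimes n},$$
which proves the first bound.

For the second bound, $N_T(y)^2$ is the sum, over subsets of the $n$ indices, of the squared norm of $T$ contracted with $y$ in those indices. Each contraction is a polynomial in $y$. By (1) and Jensen's inequality,
$$\mathbb E\,N_T(u+\xi)^2\ge N_T(u)^2 .$$

Next, the triangle inequality for $(\|v\|^2+|y^*v|^2)^{1/2}$ gives $\Omega(y')\preceq(1+\|y-y'\|)^2\Omega(y)$. Thus $\log N_T$ is $n$-Lipschitz. It follows that $G=\log N_T(u+\xi)$ is a Lipschitz function of a standard Gaussian vector in $\mathbb R^{2d}$, with squared constant $n^2\varsigma/2\le2t$. Concentration with $a=2$ and $a=-2$ gives
$$N_T(u)^2\le e^{2\mathbb EG+4t},\qquad \mathbb E\,e^{-2G}\le e^{-2\mathbb EG+4t}.$$
Multiplying these inequalities proves the second bound. ∎

### A.2. The Filter

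**Lemma 2.** *Let $\pi'$ be any probability measure on $\mathbb R^d$. Suppose each draw $u\sim\pi'$ is observed through two independent views. In time $e^{O(t)}$ one can construct a test on $\mathbb C^d$ and maps $\psi_j(y)=\Pi_jy^{\otimes j}$ for $0\le j\le t$, all evaluable in time $e^{O(t)}$. Each $\Pi_j$ is real and has at most $K=\lceil e^{60t}\rceil$ rows, which are orthonormal. Let $w(u)$ be the probability that a view of $u$ passes the test. With probability at least $1-e^{-2t}$:*

1. *$w(u)\ge1-e^{-2t}$ whenever $\|u\|\le1$.*
2. *For every unit vector $v$,*
$$\int w(u)\,\langle v,u\rangle^2\,\mathbf 1\{|\langle v,u\rangle|\ge C_0\}\,d\pi'\le e^{-18t}.$$
3. *For every $j\le t$ and every signed measure $\tau$ on the unit ball with $|\tau|\le\pi'$,*
$$\Bigl\|\int\bigl(u^{\otimes j}-\Pi_j^\top\psi_j(u)\bigr)\,d\tau\Bigr\|\le e^{-9t}.$$

*Proof.* **Construction.** Start with $\Pi_0=1$. At step $j\ge1$, put
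$$A_j=\Pi_{j-1}\otimes I_d,\qquad \Psi_j(y)=A_jy^{\otimes j}=\psi_{j-1}(y)\otimes y,\qquad S_j(y)=A_j\Omega(y)^{\otimes j}A_j^\top .$$
The rows $A_{j,a}$ of $A_j$ are orthonormal, and there are $k_j\le Kd\le e^{62t}$ of them. Let $T_j=\sum_aA_{j,a}\otimes A_{j,a}$ and $N_j=N_{T_j}$. Then
$$\|T_j\|^2=k_j,\qquad N_j(y)^2=\sum_{a,b}S_j(y)_{ab}^2 .$$
For real $u$, it follows that
$$\|\Psi_j(u)\|^2=\langle T_j,u^{\otimes2j}\rangle\le N_j(u),\qquad (\operatorname{tr}S_j(u))^2\le k_jN_j(u)^2.\tag{3}$$

A point $y$ passes stage $j$ if $N_j(y)\le e^{35t}$. Let $w_j(u)$ be the probability that a view of $u$ passes stages $1,\dots,j$, and define
$$M_j=\int w_j(u)\,\Psi_j(u)\Psi_j(u)^\top d\pi' .$$
Compute an estimate $\hat M_j$ as described below. Let the columns of $V_j$ be its top $\min\{K,k_j\}$ eigenvectors, and set $\Pi_j=V_j^\top A_j$. The final test consists of all $t$ stages, so $w=w_t\le w_j$.

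The large matrices $A_j,\Pi_j$ are never stored. All evaluations use the recursions
$$\psi_j=V_j^\top(\psi_{j-1}\otimes y),\qquad S_1=\Omega(y),\qquad S_{j+1}=(V_j^\top S_jV_j)\otimes\Omega(y).$$

**Acceptance.** If $\|u\|\le1$, Lemma 1 gives $\mathbb E\,N_j(u+\xi)^2\le144^te^{62t}$. By Markov's inequality, each stage rejects with probability at most $e^{-3t}$. A union bound proves statement 1.

**Trace bound.** For every real $u$, Markov's inequality and the second bound of Lemma 1 give
$$w_j(u)N_j(u)^2\le e^{78t}.\tag{4}$$
Since $w_j\le\sqrt{w_j}$, (3) and (4) imply $\operatorname{tr}M_j\le e^{39t}$. Every eigenvalue of $M_j$ after the $K$-th is therefore at most $e^{-21t}$.

**Estimation.** For the two views $\zeta,\zeta'$ of a draw, consider
$$\mathbf 1\{\zeta\text{ passes stages }1,\dots,j\}\ \operatorname{Re}\bigl[\Psi_j(\zeta')\Psi_j(\zeta')^\top\bigr].$$
By independence of the views and (1), its mean is $M_j$. Apply the first bound of Lemma 1 to each $A_{j,a}\otimes A_{j,b}$ and sum over $a,b$. This yields
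$$\mathbb E\bigl[\|\Psi_j(\zeta')\|^4\mid u\bigr]\le36^t(\operatorname{tr}S_j(u))^2 .$$
By (3) and (4), the expected squared Frobenius norm of the estimator is $e^{O(t)}$. By Chebyshev's inequality, averages of $e^{O(t)}$ draws satisfy $\|\hat M_j-M_j\|\le e^{-21t}$ for all $j$, with probability at least $1-e^{-2t}$. We work on this event.

Let $E_j(u)=(I-V_jV_j^\top)\Psi_j(u)$ be the discarded part. Weyl's inequality gives
$$\int w\,E_jE_j^\top\,d\pi'\preceq3e^{-21t}I\preceq e^{-20t}I.\tag{5}$$

**Statement 2.** Fix a unit vector $v$. Define
$$a(u)=\langle v,u\rangle,\qquad g_j(u)=\langle\psi_j(v),\psi_j(u)\rangle,\qquad e_j(u)=\langle\Psi_j(v),E_j(u)\rangle .$$
Then $g_0=1$ and $ag_{j-1}=g_j+e_j$. Hence $a^t=g_t+\sum_{j=1}^ta^{t-j}e_j$. On the set $|a|\ge C_0$, dividing by $|a|^{t-1}$ gives
$$|a|\le C_0^{1-t}|g_t|+\sum_{j=1}^tC_0^{1-j}|e_j| .$$
We have $\|\Psi_j(v)\|\le1$. So in $L^2(w\pi')$, the trace bound gives $\|g_t\|\le e^{19.5t}$, and (5) gives $\|e_j\|\le e^{-10t}$. Since $C_0^{1-t}\le e^{-30t}$, the right side has norm at most $3e^{-10t}\le e^{-9t}$.

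**Statement 3.** We have $\Pi_{i-1}^\top\psi_{i-1}(u)\otimes u=\Pi_i^\top\psi_i(u)+A_i^\top E_i(u)$. Telescoping gives
$$u^{\otimes j}-\Pi_j^\top\psi_j(u)=\sum_{i=1}^jA_i^\top E_i(u)\otimes u^{\otimes(j-i)} .$$
On the unit ball, $w\ge1/2$. By (5) and Cauchy–Schwarz, every scalar function $g$ satisfies
$$\Bigl\|\int E_i\,g\,d\tau\Bigr\|^2\le2e^{-20t}\int g^2\,d|\tau| .$$
Sum this over the coordinates $g$ of $u^{\otimes(j-i)}$. As $A_i^\top$ is an isometry, each of the $j$ terms integrates to a tensor of norm at most $\sqrt2e^{-10t}$. Their sum has norm at most $e^{-9t}$. ∎

### A.3. Finding Centers

**Lemma 3.** *From samples of $m$, one can compute in time $e^{O(t)}$ a list of $\ell\le e^{4t}$ points for which the following holds with probability at least $1-e^{-t}$. Whenever $\pi(\mathbb B(c,R/2))\ge e^{-t}$, some listed point is within $C_1R$ of $c$.*

*Proof.* Rescale space by $1/R$, and keep the notation $\pi$. Apply Lemma 2 to the law of $u-u'$ for independent $u,u'\sim\pi$, and condition on its success.

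Draw $\lceil e^{3t}\rceil$ anchors. For an anchor with view $\zeta'$, draw $e^{O(t)}$ fresh samples. Keep those whose first view $\zeta$ makes $\zeta-\zeta'$ pass the test. List the average of the real parts of their second views, or an arbitrary point if none is kept.

Fix a ball of radius $1/2$ and mass $\alpha\ge e^{-t}$. By translation equivariance, assume it is centered at $0$. Condition on the anchor's hidden center $u'$ lying in this ball. Let $a(u)$ be the probability, given the anchor, that a sample with center $u$ is kept. Its mean over the anchor is $\bar a(u)=\mathbb E\,w(u-u')$.

If $|\langle v,u\rangle|\ge C_0+1$, then $|\langle v,u-u'\rangle|\ge\max\{C_0,|\langle v,u\rangle|/2\}$. Statement 2 of Lemma 2 therefore gives, for every unit $v$,
$$\int\bar a(u)\langle v,u\rangle^2\,\mathbf 1\{|\langle v,u\rangle|\ge C_0+1\}\,d\pi\le4e^{-18t}/\alpha\le4e^{-17t}.\tag{6}$$

By Markov's inequality, each of the following holds with probability at least $7/8$ over the anchor:
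$$\int a\,d\pi\ge\frac\alpha2,\qquad \int\frac{a^2}{\bar a}\,d\pi\le8,\qquad \int a\|u\|^2d\pi\le8d\bigl((C_0+1)^2+1\bigr).$$
The first uses statement 1 of Lemma 2 on the ball. The second uses $a^2\le a$, with the convention $0/0=0$. The third uses (6) in each coordinate direction.

When all three hold, Cauchy–Schwarz and (6) give, simultaneously for all unit $v$,
$$\int a\,|\langle v,u\rangle|\,d\pi\le(C_0+1)\int a\,d\pi+\sqrt{32e^{-17t}} .$$
Hence the mean $\int a\,u\,d\pi/\int a\,d\pi$ has norm at most $C_0+2$.

The real part of the second view of a kept sample has this mean, and its second moment is $e^{O(t)}$. Each sample is kept with probability at least $e^{-t}/2$. With a large enough batch, the listed average is within distance $1$ of the mean with probability at least $7/8$.

Each anchor thus produces a point of norm at most $C_0+3$ with probability at least $\alpha/2$. All anchors fail with probability at most $\exp(-e^{2t}/2)\le e^{-4t}$.

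Apply this to a fixed maximal disjoint family of balls of radius $1/2$ and mass at least $e^{-t}$. The family has at most $e^t$ members. Every other such ball meets a member, so its center is within distance $1$ of that member's center. The total failure probability is at most $e^{-2t}+e^{-3t}\le e^{-t}$. ∎

### A.4. Features Around a Center

**Lemma 4.** *Given $z$, one can construct in time $e^{O(t)}$ a map $Y_z:\mathbb R^d\to\mathbb R^{D_1}$ with $\|Y_z\|\le L_1$, where $D_1$, $L_1$ and the evaluation time are $e^{O(t)}$. The following holds with probability at least $1-2e^{-2t}$. For every signed measure $\tau$ on $\mathbb B(z,\sqrt t/4)$ with $|\tau|\le\pi$, there is a vector $c$ such that*
$$\|c\|\le e^{4t},\qquad \bigl\|\tau*\gamma-\gamma_z\langle c,Y_z\rangle\bigr\|_{\gamma_z}\le3e^{-t/2}.$$

*Proof.* Translate so that $z=0$, and apply Lemma 2 to the law of $\theta/R$ with $\theta\sim\pi$.

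The Hermite tensors $H_j(x)=\mathbb E_Z(x+iZ)^{\otimes j}$ satisfy
$$\frac{\tau*\gamma}{\gamma}=\sum_{j\ge0}\frac{\langle m_j,H_j\rangle}{j!},\qquad m_j=\int\theta^{\otimes j}\,d\tau .$$
By their orthogonality, arbitrary tensors $U_j$ satisfy
$$\mathbb E_\gamma\Bigl(\sum_j\frac{\langle U_j,H_j\rangle}{j!}\Bigr)^2\le\sum_j\frac{\|U_j\|^2}{j!}.$$

For $j\le t$, define
$$c_j=\frac{R^j}{\sqrt{j!}}\int\psi_j(\theta/R)\,d\tau,\qquad \bar Y_j=\frac{\Pi_jH_j}{\sqrt{j!}} .$$
Concatenate these into $c$ and $\bar Y$. Then $\|c\|^2\le e^{R^2}=e^{8t}$ and $D_1\le(t+1)K$. Statement 3 of Lemma 2 gives
$$\mathbb E_\gamma\Bigl(\frac{\tau*\gamma}{\gamma}-\langle c,\bar Y\rangle\Bigr)^2\le e^{-18t}\sum_{j\le t}\frac{R^{2j}}{j!}+\sum_{j>t}\frac{(t/16)^j}{j!}\le2e^{-t}.$$

It remains to make the features bounded and computable. Each coordinate of $\bar Y_j(x)$ equals $\mathbb E_Z\,y(x,Z)$, where $y(x,Z)$ is the corresponding coordinate of $\operatorname{Re}\psi_j(x+iZ)/\sqrt{j!}$. For $x\sim\gamma$, the vector $x+iZ$ is circular Gaussian with covariance $2I$. So (2) gives
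$$\mathbb E\,y^4\le4^j(2j)!/(j!)^2\le16^t .$$

Draw $L^2$ Gaussian vectors $Z_b$ once, for an integer $L$. Define this coordinate of $Y_z(x)$ as the average of the values $y(x,Z_b)$ clipped to $[-L,L]$. Averaged over $x\sim\gamma$, the squared bias is at most $\mathbb Ey^4/L^2$ and the variance is at most $\mathbb Ey^2/L^2$.

For a large enough $L=e^{O(t)}$, Markov's inequality gives $\mathbb E_\gamma\|Y_z-\bar Y\|^2\le e^{-9t}$ with probability at least $1-e^{-2t}$. Replacing $\bar Y$ by $Y_z$ then adds at most $e^{-t/2}$ to the error. Take $L_1=L\sqrt{D_1}$. ∎

### A.5. Fitting the Difference

The next lemma tolerates unmodeled mass $\epsilon^4$ regardless of the number of features. This is essential, because the number of features exceeds the reciprocal of the smallest mass that we locate.

**Lemma 5.** *Let $\lambda_0$ be a positive probability density that can be sampled and evaluated. Let $F:\mathbb R^d\to\mathbb R^D$ be evaluable, with $\|F(x)\|\le\lambda_0(x)$. Let $\epsilon\le1$ and $B\ge1$. Suppose there exist $f_0$ and $c_0$, unknown to the algorithm, with $\|c_0\|\le B$ and*
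$$|f_0|\le m,\qquad |f-f_0|\le m,\qquad \int|f-f_0|\le\epsilon^4,\qquad \|f_0-\langle c_0,F\rangle\|_{\lambda_0}\le\epsilon .$$
*Using $\mathrm{poly}(B,D,1/\epsilon)$ samples, evaluations and operations, one can find $\hat c$ of polynomial norm such that $\int|f-\langle\hat c,F\rangle|\le45\epsilon$ with probability at least $0.99$.*

*Proof.* Write $\tilde f=\langle c_0,F\rangle$. Call a function $\lambda$ *admissible* if $\lambda\ge\lambda_0$ and $\int\lambda\le3$.

We estimate polynomially many expectations under $\lambda_0$, $m$ or the labeled distribution. Each has a polynomially bounded integrand and needs inverse-polynomial accuracy. Polynomially many samples make all these estimates accurate with probability $0.99$, which we assume.

**Step 1: one reweighting.** Given an admissible $\lambda$, let $G=\int FF^\top/\lambda$. Estimate $G$ by sampling from $\lambda_0$, and add a multiple of the identity to obtain $\Sigma$ with
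$$G+B^{-2}I\preceq\Sigma\preceq G+3B^{-2}I .$$
Put $\varphi=\Sigma^{-1/2}F/\sqrt\lambda$, so that $\int\varphi\varphi^\top\preceq I$. For $S\succeq0$ with $\operatorname{tr}S\le1$, define
$$b=\lambda_0+\|\varphi\|^2/D,\qquad \kappa_S=b+\varphi^\top S\varphi,\qquad M(S)=\int m\,\frac{\varphi\varphi^\top}{\kappa_S}.$$
Every $\kappa_S$ is admissible, and $\|\varphi\|^2/\kappa_S\le D$.

We find $S$ with $M(S)\preceq8I$ as follows. Start with $S=0$, and estimate $M(S)$ to within $1$ in operator norm. Stop if the top eigenvalue of the estimate is at most $7$. Otherwise its top unit eigenvector $v$ satisfies $v^\top M(S)v\ge6$. Replace $S$ by $S'=(1-\beta)S+\beta vv^\top$, where $\beta=1/(2D)$, and repeat.

With $y=\langle v,\varphi\rangle^2/\kappa_S\le D$, we have
$$\log\frac{\kappa_{S'}}{\kappa_S}\ge\log(1-\beta+\beta y)\ge-2\beta+\frac{\beta y}2 .$$
Each update therefore increases $\int m\log(\kappa_S/b)$ by at least $\beta$. This potential lies in $[0,\log(1+D)]$, so there are at most $2D\log(1+D)$ updates.

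For the final $S$, put $\lambda'=\sqrt{\lambda\kappa_S}$. It is admissible by Cauchy–Schwarz. Since $\tilde f/\sqrt\lambda=\langle\Sigma^{1/2}c_0,\varphi\rangle$,
$$\int m\Bigl(\frac{\tilde f}{\lambda'}\Bigr)^2\le8\,c_0^\top\Sigma c_0\le8\bigl(\|\tilde f\|_\lambda^2+3\bigr).$$

**Step 2: iteration.** Let $\chi=\|\tilde f\|_\lambda^2$ and $\chi'=\|\tilde f\|_{\lambda'}^2$. Using $|f_0|\le m$, $\int m=1$ and $\lambda'\ge\lambda_0$, we get
$$\chi'=\int\frac{f_0\tilde f}{\lambda'}+\int\frac{(\tilde f-f_0)\tilde f}{\lambda'}\le\sqrt{8(\chi+3)}+\epsilon\sqrt{\chi'} .$$
Since $\epsilon\sqrt{\chi'}\le(1+\chi')/2$, this implies
$$\chi'\le1+2\sqrt{8(\chi+3)}\le\max\{50,\,0.85\chi\}.$$
For $\lambda=\lambda_0$ we have $\chi\le B^2$. After $O(\log 2B)$ reweightings, $\chi\le50$. One more reweighting gives an admissible $\lambda$ with
$$\int m\,(\tilde f/\lambda)^2\le424 .$$
Evaluating each weight function calls the previous one only once, so the cost remains polynomial.

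**Step 3: least squares.** For this final $\lambda$, define
$$G=\int\frac{FF^\top}{\lambda},\qquad G'=\int m\,\frac{FF^\top}{\lambda^2},\qquad \mathbf y=\int f\,\frac F\lambda .$$
All three have norm at most $1$. Consider the system
$$Ac^*=\mathbf y,\qquad A=G+\epsilon^2G'+\frac{\epsilon^2}{B^2}I.\tag{7}$$
Since $A\succeq\epsilon^2B^{-2}I$, solving it with sufficiently accurate estimates gives $\hat c$ of polynomial norm with $\|\hat c-c^*\|\le\epsilon$.

Let $h=c^*-c_0$, $g=\langle h,F\rangle/\lambda$ and $J=\sqrt{h^\top Ah}$. Then
$$\int\lambda g^2\le J^2,\qquad \int mg^2\le J^2/\epsilon^2,\qquad \|h\|\le BJ/\epsilon .$$
Expanding $J^2=h^\top(\mathbf y-Ac_0)$ gives
$$J^2=\int(f-f_0)g+\int(f_0-\tilde f)g-\epsilon^2\int m\frac{\tilde f}{\lambda}g-\frac{\epsilon^2}{B^2}\langle c_0,h\rangle .$$
By Cauchy–Schwarz, the four terms are bounded in absolute value by $\epsilon J$, $\epsilon J$, $21\epsilon J$ and $\epsilon J$. For the first term we used $|f-f_0|\le m$ together with $\int|f-f_0|\le\epsilon^4$.

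Thus $J\le24\epsilon$, and $\int|\langle h,F\rangle|\le\sqrt3\,J\le42\epsilon$. The remaining errors $\int|\langle\hat c-c^*,F\rangle|$, $\int|\tilde f-f_0|$ and $\int|f_0-f|$ are each at most $\epsilon$. ∎

### A.6. Proof of Theorem 1

We show that $(s,r,\epsilon^4/2)$-localization gives error $45\epsilon$. Replacing $\epsilon$ by $\epsilon/45$ then proves the theorem. Set
$$t_1=\bigl\lceil\max\{r^2,\log(100ds/\epsilon^4)\}\bigr\rceil,\qquad R_1=\sqrt{8t_1},\qquad t_2=\bigl\lceil16(C_1+1)^2R_1^2\bigr\rceil .$$
Then $100t_1\le t_2=O(t_1)$ and $r\le R_1/2$.

Apply Lemma 3 with $t_1$ to obtain $z_1,\dots,z_\ell$. Among the $s$ balls, discard those of $\pi$-mass below $e^{-t_1}$. Their total mass is at most $\epsilon^4/100$. Each remaining ball lies inside some $\mathbb B(z_l,(C_1+1)R_1)$, and hence inside $\mathbb B(z_l,\sqrt{t_2}/4)$.

Partition the union of the remaining balls into measurable sets $U_l\subseteq\mathbb B(z_l,\sqrt{t_2}/4)$. Let $\tau_l$ be the restriction of $\Gamma$ to $U_l$, and put $f_0=\sum_l\tau_l*\gamma$. Since $|\Gamma|\le\pi$,
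$$|f_0|\le m,\qquad |f-f_0|\le m,\qquad \int|f-f_0|\le\epsilon^4 .$$

Apply Lemma 4 with $t_2$ at every center, using a common bound $L_1$. Define
$$\lambda_0=\frac1\ell\sum_l\gamma_{z_l},\qquad F=\frac1{\ell L_1}\bigl(\gamma_{z_l}Y_{z_l}\bigr)_{l\le\ell}.$$
Then $\|F\|\le\lambda_0$. Concatenate the coefficient vectors that Lemma 4 provides for the $\tau_l$, and multiply by $\ell L_1$. This gives $c_0$ with $\|c_0\|\le B:=\ell^{3/2}L_1e^{4t_2}$. Since $\|g\|_{\lambda_0}\le\sqrt\ell\,\|g\|_{\gamma_{z_l}}$ for each $l$,
$$\|f_0-\langle c_0,F\rangle\|_{\lambda_0}\le3\ell^{3/2}e^{-t_2/2}\le3e^{-44t_1}\le\epsilon .$$

Lemma 5 now gives $\hat f=\langle\hat c,F\rangle$ with $\int|\hat f-f|\le45\epsilon$ and $|\hat f|\le\|\hat c\|\lambda_0$. The total failure probability is at most $e^{-t_1}+2\ell e^{-2t_2}+0.01<0.1$. Every cost is $e^{O(t_1)}=\mathrm{poly}(d,s,1/\epsilon)\,e^{O(r^2)}$. ∎

### A.7. Proofs of Theorem 2 and Corollary 1

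**Theorem 2.** Take $t_1=\lceil r^2\rceil$, define $R_1,t_2$ as in A.6, and put $R_2=\sqrt{8t_2}$. Both $R_1$ and $R_2$ are $O(r)$.

Obtain centers from Lemma 3 with $t_1$. For each center, apply Lemma 2 with $t_2$ to the law of $(\theta-z_l)/R_2$. The test $h_l$ forms a view from its input and applies this filter. All steps succeed with probability at least $0.98$.

If $\pi(\mathbb B(c,r))\ge\epsilon$, some $z_l$ is within $C_1R_1$ of $c$. Then $\mathbb B(c,r)\subseteq\mathbb B(z_l,R_2)$, so statement 1 of Lemma 2 gives $w_l\ge1-\epsilon$ on this ball.

Choose $C$ so that $Cr\ge C_1R_1+C_0R_2$. Every point outside $\mathcal C$ satisfies $\langle v,\theta-z_l\rangle\ge C_0R_2$ for one of its at most $k$ outer unit normals $v$. Statement 2 bounds the accepted mass outside $\mathcal C$ by $ke^{-18t_2}\le\epsilon$.

The last inequality of the theorem follows by splitting $\int w_l\,d\Gamma$ over $\mathbb B$, $\mathcal C\setminus\mathbb B$ and $\mathbb R^d\setminus\mathcal C$. ∎

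**Corollary 1.** Use the same construction with $k=1$, and enlarge $C$ so that the separation exceeds $2C_0R_2$. For each center, estimate
$$\alpha_l=\int w_l\,d\Gamma,\qquad \beta_l=\int w_l(\theta)(\theta-z_l)\,d\Gamma .$$
Use the first view of each labeled sample for the test and the second for the position. Statement 2 of Lemma 2, applied in the coordinate directions, bounds the second moments by $e^{O(t_2)}$. So all these quantities can be estimated to within $e^{-t_2}/2$ in polynomial time, with probability $0.9$.

At most one atom $\theta_i$ is within $C_0R_2$ of $z_l$. For any other atom $\theta_j$, apply statement 2 in the direction of $\theta_j-z_l$. Since $\pi(\{\theta_j\})\ge|a_j|$,
$$|a_j|\,w_l(\theta_j)\,\|\theta_j-z_l\|^2\le R_2^2e^{-18t_2}.$$
There are at most $1/\epsilon$ atoms. Hence, up to errors of $e^{-t_2}$,
$$\hat\alpha_l=a_iw_l(\theta_i),\qquad \hat\beta_l=a_iw_l(\theta_i)(\theta_i-z_l),$$
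where both right sides are zero if no atom is within $C_0R_2$ of $z_l$.

Keep the indices with $|\hat\alpha_l|\ge\epsilon/2$. For each of them, $z_l+\hat\beta_l/\hat\alpha_l$ is within $2(1+C_0R_2)e^{-t_2}/\epsilon\le\epsilon^2$ of an atom. Every atom has an index with $w_l(\theta_i)\ge1-e^{-2t_2}$.

Group the estimated locations that lie within distance $1$ of each other. From each group, output the estimate with the largest $|\hat\alpha_l|$. Its weight is within $2e^{-t_2}\le\epsilon^2$ of $a_i$. ∎

### A.8. Proofs of Propositions 1 and 2

**Proposition 1.** Let $\nu_0$ be uniform on the sphere of radius $r$. For independent $\theta,\theta'\sim\nu_0$,
$$1+\chi^2(\nu_0*\gamma\,\|\,\gamma)=\mathbb E\,e^{\langle\theta,\theta'\rangle}\le e^{r^4/(2d)}\le e^{1/200}.$$
Thus $\mathrm{TV}(\nu_0*\gamma,\gamma)\le0.04$.

Let $\nu_1$ be uniform on $M=\lfloor e^{r^2/16}\rfloor$ independent draws $\theta_i\sim\nu_0$. Consider the event $\max_i\langle x,\theta_i\rangle\ge r^2/2$. Its probability is at most $Me^{-r^2/8}$ under $\gamma$, and at least $1-e^{-r^2/8}$ under $\nu_1*\gamma$. Hence $\mathrm{TV}(\nu_1*\gamma,\gamma)\ge0.9$ for every realization of $\nu_1$.

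Averaged over $\nu_1$, a batch of $n$ samples from $\nu_1*\gamma$ has the same law as one from $\nu_0*\gamma$, conditionally on no index $i$ being drawn twice. A repetition has probability at most $n^2/(2M)$. An estimator with the stated accuracy distinguishes the two cases with advantage $0.8$, so $n\ge\sqrt M$. ∎

**Proposition 2.** Let $k=\lfloor\sqrt d\rfloor$ and $J\sim\mathrm{Binomial}(k,1/2)$. Let $\mu$ and $\nu$ be the laws of $4Je_1$ conditioned on $J$ being even and odd, respectively. Rounding $x_1/4$ recovers $J$ unless $|Z_1|\ge2$, so $\mathrm{TV}(P,Q)\ge0.9$.

The Fourier transform of $\mu-\nu$ has modulus $2|\sin2\omega_1|^k$. The squared Gaussian kernel is the characteristic function of $\omega\sim\mathcal N(0,2\sigma^{-2}I)$. Therefore
$$\|\Lambda_{P|Q}\|_{\mathrm{HS}}^2=4\,\mathbb E\bigl[\sin^{2k}(2\omega_1)\,e^{-\|\omega\|^2}\bigr]\le4\min\Bigl\{\Bigl(\frac{8k}{\sigma^2}\Bigr)^{k},\ \Bigl(1+\frac4{\sigma^2}\Bigr)^{-d/2}\Bigr\}.$$
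The first bound uses $|\sin x|\le|x|$ and $(2k-1)!!\le k^k$. The second uses $|\sin x|\le1$.

If $\sigma^2\ge16k$, the first term is at most $2^{-k}$. Otherwise the second is at most $(1+1/(4k))^{-d/2}$. Both are $e^{-\Omega(\sqrt d)}$. ∎
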